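# Tower-type lower bounds and PSPACE-hardness for concave programming in sparse portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse portfolios are often computed by replacing the zero-norm with a smooth concave function and applying the Frank–Wolfe method with unit stepsize, also known as reweighted $\ell_1$ minimization. We study the worst case of this method, run in exact arithmetic and without a stopping tolerance. For the function $\sum_i\log(\epsilon+x_i)$, with rational $\epsilon\le1/n$, we construct mean–variance problems with $n$ assets and rational data of polynomial size on which the method reaches a sparsest portfolio, but eliminates no asset for a number of iterations that is a tower of exponentials of height $n^{\Omega(1)}$. We also prove that it is PSPACE-hard to decide whether the method ever eliminates an asset. Both results hold from the minimum-variance portfolio and, with high probability, from a uniformly random feasible start. On polytopes, for a broad class of concave functions, we show that the method can visit $2^{n/2-2}$ vertices, and that it is PSPACE-hard to distinguish a very sparse output from an almost dense one.

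**Keywords:** zero-norm programming; concave programming; Frank–Wolfe method; reweighted $\ell_1$ minimization; computational complexity

## 1. Introduction

An investor who pays for every open position wants to hold as few assets as the targets on risk and return allow. Let $\mu\in R^n$ be the expected returns, $Q$ the covariance matrix and $e$ the vector of ones. The *sparsest portfolio* problem is

$$\min\ \|x\|_0\quad\text{s.t.}\quad x\in S=\{x\in R^n:\ \mu^Tx=\beta,\ x^TQx\le\alpha,\ e^Tx=1,\ x\ge0\}.\tag{1}$$

Di Lorenzo, Liuzzi, Rinaldi, Schoen and Sciandrone [5] attack (1) through the concave problem

$$\min\ f(x)=\sum_{i=1}^n\phi(x_i)\quad\text{s.t.}\quad x\in S,\tag{2}$$

with $\phi(t)=\log(\epsilon+t)$. They draw feasible points uniformly at random, run the Frank–Wolfe method from them, and embed this local search in a basin hopping scheme. The same local search is the successive linearization algorithm of [14,18], the heuristic for fixed transaction costs of [13], and the reweighted $\ell_1$ method of [3].

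The approach rests on the premise that global optimization is the hard part, while one local search is cheap. The available theory supports this premise only in part. On a polytope the method stops after finitely many iterations [14]. On a compact convex set its limit points are stationary [14,17], and suitable stationarity measures decay like $1/k$ [11,23]. None of these results gives a polynomial bound on the time at which variables become zero, which is the purpose of the method.

We show that, for problem (1), this time is not bounded by any tower of exponentials of fixed height in the input size. Our contributions are the following.

- For the logarithmic function we give instances of (1) on which, from almost all of the feasible set, the method finds a global solution, but only after a tower of height $n^{\Omega(1)}$ iterations.
- We prove that predicting the result of a single local search on (1) is PSPACE-hard. The decision version of (1) itself belongs to NP.
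- For polytopes and a broad class of functions $\phi$, we prove an exponential lower bound, and PSPACE-hardness of even a rough estimate of the final zero-norm.

To our knowledge, no superpolynomial lower bound was known for this method on either class of problems. Recent lower bounds for Frank–Wolfe methods on curved sets, such as [8], concern convex objectives and are polynomial in the inverse accuracy. Exponential lower bounds and PSPACE-hardness are known for the simplex method [7,12] and for the $k$-means method [19,21]. For smooth dynamics, the closest result is that gradient descent from a random start can need exponential time to pass a chain of saddle points [6]. Exponential and doubly exponential bounds for learning dynamics in potential games appear in [2]. We borrow the chain of saddles from [6], but our saddles are degenerate, so each one exponentiates the waiting time instead of multiplying it. The idea that a system with a Lyapunov function can simulate a space-bounded computation comes from the theory of Hopfield networks [16,20].

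Section 2 states the algorithms and the results. Section 3 treats polytopes. Section 4 shows that the method, applied to (1), can follow the gradient flow of an essentially arbitrary quartic form. Section 5 constructs the two flows that we need, and Section 6 discusses the scope of the results.

## 2. The Frank–Wolfe method and the main results

We use the two versions of the method considered in [5]. All subproblems are solved exactly.

**Algorithm FW1.** Given $x^0$, for $k=0,1,\dots$: stop if $x^k$ minimizes $\nabla f(x^k)^Tx$ over $S$; otherwise let $x^{k+1}$ be a minimizer.

**Algorithm FW1-RD.** The same, except that a variable which vanishes at some $x^k$, $k\ge1$, is fixed to zero from then on.

Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. Our reductions start from the following problem.

**ORBIT.** Given a Boolean circuit $F:\{0,1\}^m\to\{0,1\}^m$, $m\ge2$, that fixes every point whose first bit is 1, decide whether the first bit of $F^{2^m}(0)$ is 1.

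ORBIT is PSPACE-complete, since $F$ can be the transition map of a machine with polynomial space.

**THEOREM 2.1** *Let the input be an integer $h$ in unary, or an instance $F$ of ORBIT. In polynomial time one can compute a polynomially bounded $n$ and then, for any rational $\epsilon\in(0,1/n]$, a rational instance of (1) with $n$ assets, $Q$ positive definite and optimal value $n-1$, with the following property.*

*There is a set $S_0\subset S$ that contains the minimum-variance portfolio and at least a fraction $1-n^{-1/5}$ of the volume of $S$. For $\phi(t)=\log(\epsilon+t)$, every $x^0\in S_0$, and both FW1 and FW1-RD:*

*(a) If the input is $h$, some iterate solves (1), but $x^k\ge e/(8n)$ for all $k\le\mathrm{tow}(h)$.*

*(b) If the input is a yes-instance $F$, some iterate solves (1). If it is a no-instance, $x^k\ge e/(8n)$ for all $k$.*

For polytopes we allow any fixed $\phi$ satisfying the following assumption.

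**(A)** The function $\phi$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$. It is $C^3$ near some rational $\bar x>0$, with $\phi''(\bar x)<0$ and $\phi''(\bar x)/\phi'(\bar x)$ rational.

This covers $\log(\epsilon+t)$, $1-\exp(-at)$ and $(\epsilon+t)^p$ with $0<p<1$, for rational parameters. We start at $x^0=0$, so that $x^1$ is the minimum $\ell_1$-norm solution, as in [3].

**THEOREM 2.2** *Let $\phi$ satisfy (A), and apply FW1 from $x^0=0$ to a rational polytope $\{x\in R^n:Ax=b,\ x\ge0\}$.*

*(a) For every $L$ there is such a polytope, with $n=2L+4$ and size polynomial in $L$, on which FW1 visits $2^L$ distinct vertices.*

*(b) Fix $\delta\in(0,1)$. From an instance of ORBIT one can construct such a polytope in polynomial time, with the following property. For a yes-instance, $\|x^k\|_0\le n^\delta$ from some iterate on. For a no-instance, $\|x^k\|_0\ge n-n^\delta$ for all $k\ge1$.*

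Throughout, $|\cdot|$ is the Euclidean norm, $e_a$ is a unit vector, and "poly" denotes a suitable fixed polynomial.

## 3. Polyhedral feasible sets

We first show that any $\phi$ satisfying (A) can imitate any concave quadratic.

**LEMMA 3.1** *Let $Z=\{z:Gz\ge p\}$ be a rational polytope with a vertex $z^0$, and let $q(z)=c^Tz-|Cz|^2$ be rational. Suppose that FW1, applied to $q$ on $Z$ from $z^0$, meets only subproblems with unique solutions $z^1,z^2,\dots$. Let $x(z)$ consist of the blocks*

$$\bar xe+\eta C(z-z^0),\qquad \bar xe-\eta C(z-z^0),\qquad \bar x+\eta^2\frac{|\phi''(\bar x)|}{\phi'(\bar x)}\nabla q(z^0)^Tz,\qquad \eta^3(Gz-p).$$

*For $\eta=2^{-\mathrm{poly}(\text{size})}$, the set $x(Z)$ has the form $\{Ax=b,\ x\ge0\}$, and FW1 applied to $f$ on it from $0$ generates $x(z^1),x(z^2),\dots$.*

*Proof* The affine map $x(\cdot)$ is injective. For small $\eta$, we have $x(z)\ge0$ if and only if $z\in Z$. This gives the stated form.

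By Taylor's formula, up to a term independent of $z$,

$$\nabla f(x(z^k))^Tx(z)=\eta^2|\phi''(\bar x)|\,\nabla q(z^k)^Tz+O(2^{\mathrm{poly}}\eta^3).$$

Likewise, $\nabla f(0)^Tx(z)$ is a fixed positive multiple of this expression with $k=0$. Vertices have polynomial size, so in each subproblem for $q$ the optimal vertex beats every other vertex by at least $2^{-\mathrm{poly}}$. For small $\eta$ the error does not change the minimizer. ■

Our clock is the sawtooth approximation of the square, as used in [22]. Let $\mathcal T(s)=\min\{2s,2-2s\}$, and define

$$Z_0=\{g\in R^{L+1}:\ g_L\ge0,\ \ g_j\le\mathcal T(g_{j-1}),\ j=1,\dots,L\},\qquad H(g)=g_0-\sum_{j=1}^L4^{-j}g_j .$$

The polytope $Z_0$ is given by $2L+1$ inequalities and lies in the unit cube. For $0\le k\le2^L$, let $g(k)$ be the point with $g_0=k2^{-L}$ and $g_j=\mathcal T(g_{j-1})$.

*Proof of Theorem 2.2(a)* We have $4s(1-s)=2\mathcal T(s)-\mathcal T(s)^2$, and $2s-s^2$ increases on $[0,1]$. Hence on $Z_0$

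$$4g_{j-1}(1-g_{j-1})\ge g_j+g_j(1-g_j),$$

with equality exactly when $g_j=\mathcal T(g_{j-1})$. Summing with weights $4^{-j}$ gives $H(g)\ge g_0^2$, with equality exactly at the points $g(k)$. Thus $H(g)-2\sigma g_0$ has the unique minimizer $g(k)$ if $\sigma=k2^{-L}\le1$, and the unique minimizer $g(2^L)$ if $\sigma>1$.

It follows that FW1, applied to

$$q_0(g)=H(g)-2^{1-L}g_0-g_0^2,$$

moves from $g(k)$ to $g(\min\{k+1,2^L\})$. Apply Lemma 3.1 with $z^0=g(0)$. ■

*Proof of Theorem 2.2(b)* Represent each bit together with its complement. Then $F$ is computed by a monotone circuit, and hence by a layered circuit of NOR gates whose depth $R$ is a multiple of 4. Identify the output layer with the input layer, so that layers are indexed modulo $R$. Add a gate $o$ in layer 2 that copies the first input bit by double negation. Choose $L$ with $2^L\ge R(2^m+1)$.

The variables are two clocks $g,g'\in Z_0$, a variable $z_i\in[0,1]$ for each gate, and a flag $\zeta\in[0,1]$. For a gate $i$ in a layer congruent to $1,2,3,0$ modulo 4, put respectively

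$$\pi_i=g_{L-1},\qquad 1-g'_{L-1},\qquad 1-g_{L-1},\qquad g'_{L-1}.$$

The sequence $g_{L-1}(k)$ repeats the values $0,\frac12,1,\frac12$. So at $(g,g')=(g(k),g(k+1))$ we have $\pi_i=0$ in the layers congruent to $k+1$, and $\pi_i\in\{\frac12,1\}$ elsewhere.

Let $\Delta$ be twice the maximum degree of a gate, plus 8, and set

$$q=W^2\big(q_0(g)+q_0(g')\big)-\sum_{\text{wires }ij}(z_i-z_j)^2-\sum_i\big[(z_i-\Delta\pi_i)^2+z_i\big]-(\zeta+z_o)^2+\zeta .$$

For $W=2^{\mathrm{poly}}$ the clocks move as in part (a). At the points visited, the derivatives with respect to $z_i$ and $\zeta$ are odd integers, so all subproblems have unique solutions. While $\zeta=0$, one iteration acts as follows.

- If $\pi_i\ge\frac12$, the derivative in $z_i$ is positive, and $z_i$ becomes 0.
- If $\pi_i=z_i=0$, the derivative is $2\sum_jz_j-1$, summed over the neighbours of $i$. So $z_i$ becomes the NOR of its neighbours.
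- The flag becomes 1 exactly when $z_o=1$.

Start with clocks $g(0),g(1)$ and $\zeta=0$. Give the layers divisible by 4 their values in the evaluation of $F(0)$, and set the other layers to zero. By induction, at iteration $k\le2^L$ and until the flag is raised, only layers congruent to $k$ modulo 4 are nonzero, and each initial layer has advanced $k$ steps through the repeated evaluation of $F$. For $k\ge2^L$ we have $\pi_o=1$, and $z_o$ stays zero. Hence the flag is raised if and only if $F$ is a yes-instance.

Apply Lemma 3.1, and append $K$ coordinates equal to $\bar x(1-\zeta)$ and one equal to $\bar x(1+K\zeta)$. At $x^0=0$, and while $\zeta=0$, they add only a constant to the linearized objective. Once $\zeta=1$, they add the term

$$-K\bar x\big[\phi'(0)-\phi'(\bar x(1+K))\big]\zeta .$$

For small $\eta$ this dominates the other terms in $\zeta$, so the flag stays raised. Finally, choose $K$ so that the other coordinates number at most $n^\delta$. ■

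## 4. The Frank–Wolfe method as a gradient flow

In Section 3, variables leave and re-enter the support, which FW1-RD forbids. On the set (1) we use the curvature of the risk constraint instead, and all variables stay positive until the end.

Let $P$ be a rational quartic form on $R^d$, with a distinguished coordinate $t_*$. Let $D$ bound $d$ and the absolute values and bit lengths of the coefficients. We first represent $P$ by fourth powers. The use of limited independence in Hilbert's identity is as in [10].

**LEMMA 4.1** *Let $J\ge\mathrm{poly}(D)$ be a perfect square, and put $\Lambda=J^2$, $\gamma=32/(81\Lambda)$ and $\tilde P=P+\Lambda t_*^4$. In time $\mathrm{poly}(J)$ one can compute a rational matrix $B$ such that $B^TB=I$ and, for some constant $\gamma_0$,*

$$\sum_i(Bt)_i^4=\gamma\tilde P(t)+\gamma_0|t|^4 .\tag{3}$$

*The rows of $B$ come in opposite pairs. Two special rows are $\pm\frac23e_*$, and all others have norm at most $\mathrm{poly}(D)/\sqrt J$. Each row $-e_a/(3\sqrt J)$ occurs at least twice.*

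*Proof* Call a family of vectors $b$ *isotropic* if $\sum(b^Tt)^2$ and $\sum(b^Tt)^4$ are multiples of $|t|^2$ and $|t|^4$. One can construct $\ell=\mathrm{poly}(d)$ sign vectors on which the uniform distribution is 4-wise independent and unbiased [1]. Their fourth powers sum to $\ell(3|t|^4-2\sum_a t_a^4)$. Adding $2\ell$ copies of each $e_a$ gives an isotropic family, which we call *basic*.

Every rational $b$ belongs to a rational isotropic family of polynomial size. Indeed, $\hat b=(b,(1-|b|^2)/2)$ has rational norm. Scale the basic family of $R^{d+1}$ by $|\hat b|$, apply the reflection that takes $|\hat b|e_1$ to $\hat b$, and delete the last coordinate. Including this family without $b$ amounts to *subtracting* $b$, up to isotropic terms.

Next,

$$\sum_{\sigma\in\{\pm1\}^4}\sigma_1\sigma_2\sigma_3\sigma_4\,(\sigma_1y_1+\dots+\sigma_4y_4)^j=\begin{cases}0,&j=2,\\384\,y_1y_2y_3y_4,&j=4.\end{cases}$$

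Apply this to each monomial of $P_1=P-\sum_{a\ne*}t_a^4$, putting the coefficient divided by 24 into $y_1$. We obtain a family whose squares sum to $J_0|t|^2$, with $J_0\le\mathrm{poly}(D)$, and whose fourth powers sum to $16P_1$ plus a multiple of $|t|^4$.

Add one basic family. Then add basic families scaled by rationals at most 1 until the squares sum to $J|t|^2/2$. This is possible because a fraction $a/b<1$ is a short sum of rational squares: expand $ab$ in base 4 and divide by $b^2$. Add the negatives of all vectors and divide by $3\sqrt J$. The squares now sum to $|t|^2/9$, and the fourth powers to $\gamma P_1+\gamma_0|t|^4$.

Finally, append the special rows and, for each $a\ne*$, $J^2$ pairs $\pm2e_a/(3J)$. They add $\frac89|t|^2$ to the squares and $\gamma(\sum_{a\ne*}t_a^4+\Lambda t_*^4)$ to the fourth powers. ■

Fix $\bar t\in\{1,1/\Lambda\}^d$, with $\bar t_*=1/\Lambda$ and at least one entry equal to 1. A *$\rho$-trajectory* is a Lipschitz curve $t(T)$ on the unit sphere such that

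$$\Big|t(0)-\frac{\bar t}{|\bar t|}\Big|\le\rho,\qquad \Big|\dot t-\tfrac12\operatorname{grad}\tilde P(t)\Big|\le\rho\exp(-10T)\quad\text{a.e.}$$

Here $\operatorname{grad}\tilde P=\nabla\tilde P-4\tilde P\,t$ is the gradient on the sphere.

**PROPOSITION 4.2** *Let $J\ge\mathrm{poly}(D)$ be a perfect square and $0<\rho<1$. Let $n\ge\mathrm{poly}(J,1/\rho)$ be the eighth power of an even integer, and let $\epsilon\in(0,1/n]$ be rational. In time polynomial in $n$ and the size of $\epsilon$, one can compute an instance of (1), with $Q$ positive definite and optimal value $n-1$, that has the following property. There is a set $S_0\subset S$, containing the minimum-variance portfolio and a fraction at least $1-n^{-1/5}$ of the volume, such that every run of FW1 or FW1-RD for $\log(\epsilon+t)$ from $S_0$ satisfies one of these alternatives.*

*(i) There is a $\rho$-trajectory on $[0,\infty)$ with $t_*^2\le2/3$ throughout, and $x^k\ge e/(8n)$ for all $k$.*

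*(ii) There is a $\rho$-trajectory on some $[0,\bar T]$ with $t_*(\bar T)^2>1/2$. Some iterate has a zero component, but $x^k\ge e/(8n)$ for all $k\le\bar T$.*

*Proof* Products and quotients of vectors are componentwise. Constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity that becomes smaller than any given absolute constant when the polynomial thresholds for $J$ and $n$ are enlarged.

*Step 1: the instance.* Split the assets into two halves. Put $p_i=2(1+n\epsilon)/(3n)$ on the first half and twice this on the second, and write

$$x_i=p_i(1+\xi_i)-\epsilon .$$

The budget constraint becomes $p^T\xi=0$, and $f=\sum\log(1+\xi_i)$ up to a constant. Since $\epsilon/p_i\le3/4$, the variable $x_i$ vanishes at a value of $\xi_i$ in $(-1,-1/4]$. Moreover, $|\xi|=o(1)$ implies $x\ge e/(8n)$.

Pad $B$ with zero rows so that its nonzero rows lie in the first half. Let $\bar c$ equal $1600/n$ on the first half and $-800/n$ on the second. For each coordinate $a$, choose two assets with row $-e_a/(3\sqrt J)$, and let $\tilde c$ take the rational values $\pm n^{-1/8}\sqrt{\bar t_a}$ on them. Let $\tilde c$ vanish elsewhere, and put $c=\bar c+\tilde c$. Then $p^Tc=0$, $e^Tc=400$ and $|c|=o(1)$. For every $v=Bu$,

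$$B^Te=B^Tc=B^Tv^2=B^T(\tilde c\,v)=0,\qquad c^Tv^2=1600|u|^2/n.\tag{4}$$

Let $R$ be the orthogonal projector onto the vectors that sum to zero on each half and are orthogonal to the range of $B$. Define

$$M=BB^T+R/n+cc^T/400,\qquad E=\{c+20M^{1/2}h:\ |h|\le1\}.$$

The range of $M$ is $p^\perp$. In the variables $x$, the ellipsoid $E$ is therefore $\{e^Tx=1,\ (x-x^c)^TQ_0(x-x^c)\le400\}$, where $x^c$ is its centre and $Q_0$ is the pseudoinverse of $\operatorname{diag}(p)M\operatorname{diag}(p)$. Take

$$Q=(I-x^ce^T)^TQ_0(I-x^ce^T)+ee^T,\qquad\alpha=401,\qquad\mu=e,\qquad\beta=1.$$

Then $Q$ is positive definite, $S$ is the part of $E$ where $x\ge0$, and $x^c$ is the minimum-variance portfolio.

On $E$, every nonspecial coordinate of $\xi$ is $o(1)$, and so is the sum of the two special coordinates $\xi_+$ and $\xi_-$. Hence at most one asset can vanish. Since $E$ contains a point with $\xi_-<-1$, the optimal value is $n-1$.

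Put $\psi=\xi/(e+\xi)$, so that the gradient of $f$ is $e-\psi$. Write $u=B^T\xi$, $v=Bu$, $y=\xi-v$ and $r=|u|$. Since $Me=c$, the minimizer of the linearization over $E$ is

$$u^+=\frac{B^T\psi}{\nu},\qquad y^+=\frac{R\psi}{n\nu}+\Big(1-\frac\vartheta\nu\Big)c,\tag{5}$$

where

$$\vartheta=1-\frac{c^T\psi}{400},\qquad \nu=\Big(\vartheta^2+\frac{|B^T\psi|^2+|R\psi|^2/n}{400}\Big)^{1/2}.$$

Below, $\nu$ is always positive, so this minimizer is unique. If it is a positive portfolio, it is the next iterate of both algorithms. Otherwise the next iterate has a zero component.

*Step 2: the start.* A uniform point of $E$ is $(1+h_0)c+20(Bh_1+h_2/\sqrt n)$, where $h_2$ lies in the range of $R$ and $(h_0,h_1,h_2)$ is uniform in a unit ball of dimension $n-1$. Let $S_0$ be given by $h_0^2+|h_1|^2\le n^{-3/4}$. By Markov's inequality, its complement in $E$ has probability at most $(d+1)n^{-1/4}\le n^{-1/5}$.

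On $S_0$ we have $\xi^0=\tilde c+O(n^{-3/8})$. So $S_0\subset S$, and $\psi=\tilde c-\tilde c^2+O(d^{3/2}n^{-3/8})$. By (5),

$$\nu u^1=\frac{2n^{-1/4}}{3\sqrt J}\,\bar t+O(d^{3/2}n^{-3/8}),\qquad \nu=1+o(1),\qquad |y^1|\le O(1/n)+o(1)r_1^2 .$$

For $n$ large, the direction of $u^1$ is within $\rho/2$ of that of $\bar t$. Also $|y^1|\le r_1^2$ and $1/n\le r_1\le n^{-1/4}$.

*Step 3: small iterates.* This step is a quantitative centre manifold reduction (cf. [4]). Suppose that $r=o(1)$ and $|y|\le r^2$. Then

$$\psi=v+(y-v^2)+(v^3-2vy)+O(r^4),\qquad \nu=\vartheta+r^2/800+O(r^4).$$

By (4) and (5),

$$u^+=u+B^T(v^3-2vy)+\Big(\frac{c^T(y-v^2)}{400}-\frac{r^2}{800}\Big)u+O(r^4),\tag{6}$$

$$y^+=R(y-v^2)/n+r^2c/800+O(r^3).\tag{7}$$

In particular, $u^+=u+O(r^3)$ and $|y^+|=o(1)r^2$.

Let $\hat y(u)$ solve $\hat y=R(\hat y-v^2)/n+r^2c/800$. If $e'$ is the indicator of the first half, then $Rv^2=v^2-2r^2e'/n$ and $Rc=\tilde c$. Hence

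$$\hat y(u)=-\frac{v^2}{n-1}+r^2\Big(\frac{c}{800}+\frac{\tilde c}{800(n-1)}+\frac{2e'}{n(n-1)}\Big).$$

By (7), $|y^+-\hat y(u^+)|\le|y-\hat y(u)|/n+O(r^3)$. Since $1/n\le r_1$, induction gives $y^k=\hat y(u^k)+O(r_k^3)$ for $k\ge2$, as long as $r_k$ stays small. Substituting in (6) and using (4), we obtain

$$u^+=u+c_1B^Tv^3-c_2r^2u+O(r^4),\tag{8}$$

where $c_1=1+2/(n-1)$ and $c_2=1/800+o(1)$ do not depend on $u$.

*Step 4: the trajectory.* Let $u_\circ$ be $u$ without the coordinate $u_*$. Let $k^*\le\infty$ be the first $k\ge2$ with $|u_*^k|>|u_\circ^k|$. Define

$$t^k=u^k/r_k,\qquad T_2=0,\qquad T_{k+1}=T_k+c_1\gamma r_k^2/2 .$$

The nonspecial rows contribute $o(1)r^3$ to $B^Tv^3$. So for $2\le k<k^*$, equation (8) gives $|u_\circ^{k+1}|\le(1-r_k^2/1000)|u_\circ^k|$. Since $\gamma=o(1)$, it follows that

$$r_k\le\sqrt2\,|u^k_\circ|\le\sqrt2\,r_2\exp(-10T_k).\tag{9}$$

Thus Step 3 applies up to $k^*$, and the algorithm does not stop before then.

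By (3), the tangential part of $B^T(Bt)^3$ is $\frac\gamma4\operatorname{grad}\tilde P(t)$. This vector field has an absolute Lipschitz constant. Hence (8) yields

$$t^{k+1}=t^k+(T_{k+1}-T_k)\tfrac12\operatorname{grad}\tilde P(t^k)+O(r_k^3).$$

Interpolate linearly between the times $T_k$ and normalize. The resulting curve has velocity error $O(r_k/\gamma)$ on $[T_k,T_{k+1}]$. By (9) and Step 2, it is a $\rho$-trajectory for $n$ large.

If $k^*=\infty$, then $T_k\to\infty$. Otherwise $\sum r_k^2$ would be finite, and $r_{k+1}\ge r_k(1-O(r_k^2))$ would keep $r_k$ away from zero, a contradiction. So (i) holds.

If $k^*<\infty$, take $\bar T=T_{k^*}\le k^*$. For (ii), it remains to show that an asset is eliminated.

*Step 5: elimination.* Consider a positive iterate with $|u_\circ|\le|u_*|$ and $|y|=o(1)u_*^2$, as at $k^*$. We may assume $u_*>0$. Then $\xi_\pm=\pm\frac23u_*+o(1)u_*^2$, so

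$$(1+\xi_+)(1+\xi_-)=1-(\tfrac49+o(1))u_*^2 .$$

Write this positive number as $1/(1+\chi)$, so that $\chi\ge0.4u_*^2$.

The special rows contribute $\frac23(\xi_+-\xi_-)\chi\,e_*$ to $B^T(\psi-\xi)$. The other rows contribute $o(1)u_*^3$, because their terms in $v^2$ cancel in pairs. Therefore

$$a:=(B^T\psi)_*=u_*\big(1+(\tfrac89+o(1))\chi\big),\qquad |(B^T\psi)_\circ|\le a .$$

Also $|\psi-v|=O(\chi)$, whence $\vartheta=1+o(1)\chi$ and $\nu\le(1+a^2/200)^{1/2}+o(1)\chi$.

Case I: $\chi\le1$. Then $\chi\le u_*^2$, $a\le2u_*$ and $\nu\le1+\chi/20$. By (5),

$$u_*^+\ge u_*(1+u_*^2/5),\qquad |u_\circ^+|\le u_*^+,\qquad |y^+|=O(1/n+|c|)\,u_*^2 .$$

Unless an asset is eliminated, the hypotheses of this step hold again. Since $u_*$ is bounded, this case occurs only finitely often.

Case II: $\chi>1$. Then $u_*\ge1.05$, $a\ge1.94$ and $\chi\le2a$, so $\nu\le1+a/10$ and $u_*^+\ge1.6$. Since $y=o(1)$ on $E$, the point (5) has $\xi_-<-1$. Hence the next iterate has a zero component. ■

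## 5. Two slow gradient flows

In the variables $s_a=t_a^2$, our flows are perturbed replicator dynamics [9]. A penalty of Motzkin–Straus type [15] confines them to a thin corridor.

### 5.1 *A common construction*

A *corridor* consists of:

- $N\ge4$ labels, partitioned into $w$ groups;
- a symmetric conflict relation between distinct labels;
- a symmetric rational matrix $\Theta$ with $|\Theta_{ab}|\le\tau:=(10N)^{-4}$;
- a starting window $X_0$ and an exit label $o\notin X_0$.

Here a *window* is a conflict-free set with exactly one label in each group. Two windows are *adjacent* if their union is conflict-free. Let $\mathcal X$ be the connected component of $X_0$.

We use $d=N+2$ coordinates: one for each label, and two more, $t_*$ and $t_0$. Write $s=t^2$ and call $s_a$ the mass of $a$. Let $M_g$ be the mass of group $g$, and $\bar M$ the average of the $M_g$. Let $C_a$ be the mass of the labels in conflict with $a$. With sums over labels, put $\sigma=t_*+\sum_at_a$ and

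$$\Pi=\sum_g(M_g-\bar M)^2+\sum_as_aC_a,$$

$$P=-\Pi+\sum_{a,b}\Theta_{ab}s_as_b+2ws_*s_o+\frac{s_0\sigma^2}{2d}-(s_*+4s_0)|t|^2 .$$

The coordinate $t_*$ detects the exit label. The coordinate $t_0$ supplies a positive forcing term that outweighs the errors of Section 4.

Let $\bar t$ equal 1 on $X_0$ and $1/\Lambda$ elsewhere. Put $\omega=1/(\Lambda|\bar t|)$ and $\rho=\Lambda^{-3}$, and assume $\Lambda\ge\mathrm{poly}(N)$. For a label $a$ in group $g$, define

$$\Phi_a=-2(M_g-\bar M)-2C_a+2(\Theta s)_a+2ws_*[a=o],$$

and put $\lambda=2\tilde P+s_*+4s_0$. A $\rho$-trajectory satisfies

$$\dot t_a=t_a(\Phi_a-\lambda)+h_a,\qquad \dot t_*=t_*(2ws_o-1+2\Lambda s_*-\lambda)+h_*,\tag{10}$$

$$\dot t_0=t_0\Big(\frac{\sigma^2}{2d}-4-\lambda\Big)+h_0 .\tag{11}$$

Here $|h_0|\le\rho\exp(-10T)$, while $h_a$ and $h_*$ are within $\rho\exp(-10T)$ of $s_0\sigma/(2d)$.

We say that the trajectory *ignites* when $\Lambda s_*$ first reaches 8. A label is *heavy* if its mass is at least $1/(2N^2)$.

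**LEMMA 5.1** *Every $\rho$-trajectory has the following properties.*

*(a) Until ignition, all coordinates are positive, every heavy label belongs to a window of $\mathcal X$, and*

$$\Pi+s_*+s_0\le4\tau,\qquad|\lambda|\le10\tau,\qquad 0\le h_a,h_*\le4\omega^2\exp(-6T).$$

*(b) As long as $s_o\le1/(8w)$, we have $t_*\le2\omega\exp(-T/2)$, and there is no ignition.*

*(c) If a trajectory on $[0,\infty)$ ignites, then $s_*$ eventually exceeds $2/3$.*

*(d) Suppose that a trajectory on $[0,\infty)$ never ignites, and let $\Omega$ be its limit set, which is compact and connected. At each point of $\Omega$, every label of positive mass has $\Phi_a=\lambda$, and there is a window $X\in\mathcal X$ of heavy labels that conflict with no label of positive mass. Moreover, $o$ cannot carry the whole mass of its group at all points of $\Omega$.*

*Proof* Along the trajectory,

$$\frac{d}{dT}\tilde P\ge\tfrac14|\operatorname{grad}\tilde P|^2-\rho^2\exp(-20T).\tag{12}$$

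The starting point is within $O(\sqrt d/\Lambda)$ of the normalized indicator of $X_0$, where $P\ge-\tau$. Hence $\tilde P\ge-2\tau$ and $\lambda\ge-4\tau$ at all times. Since $\sigma^2\le d$, equation (11) gives $|t_0|\le2\omega\exp(-3T)$. So $|h_a|,|h_*|\le4\omega^2\exp(-6T)$ at all times.

(a) Before ignition, $2ws_*+\Lambda s_*^2\le\tau$. Together with $\tilde P\ge-2\tau$, this gives $\Pi+s_*+\frac72s_0\le4\tau$, and then $|\lambda|\le10\tau$. By (11), $t_0\ge\frac\omega2\exp(-5T)$.

While the coordinates are nonnegative, $\sigma\ge\frac12$. Therefore

$$\frac{s_0\sigma}{2d}\ge\frac{\omega^2}{16d}\exp(-10T)\ge\rho\exp(-10T).$$

So $h_a,h_*\ge0$, and by (10) the coordinates stay positive.

Each group has mass at least $(1-4\tau)/w-2\sqrt\tau\ge0.9/w$. Its largest label thus has mass at least $0.9/N^2$, and is also heavy at nearby times. Two heavy labels cannot conflict, because $\Pi\le4\tau$. So every heavy label lies in a window of heavy labels, and any two such windows are equal or adjacent. By continuity in time, they all belong to $\mathcal X$.

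(b) While $t_*\le2\omega$, the coefficient of $t_*$ in (10) is at most $-\frac12$. Integration gives $t_*\le(\omega+\rho+\omega^2)\exp(-T/2)$, so this condition persists.

(c) We always have $\lambda\le2\tau+4ws_*+2\Lambda s_*^2$. For $8/\Lambda\le s_*\le2/3$, the coefficient of $t_*$ in (10) is therefore at least $\Lambda s_*/2-2\ge2$. Since $|h_*|\le4\omega^2\le t_*$, we get $\dot t_*\ge t_*$.

(d) By (12), the Lipschitz function $|\operatorname{grad}\tilde P(t(T))|^2$ is integrable, so it tends to zero. Thus $\Omega$ consists of critical points with $t_0=0$, and $\Phi_a=\lambda$ whenever $s_a>0$. For such a label, $2C_a\le4\sqrt\tau+13\tau<1/N^2$, so it conflicts with no heavy label. Take for $X$ a largest label from each group.

Finally, if $o$ carried the mass of its group on all of $\Omega$, then $2ws_o\ge1.7$ for large $T$. Then (10) would give $\dot t_*\ge t_*/2$, which is impossible. ■

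By (c), alternative (ii) of Proposition 4.2 holds exactly when the trajectory ignites.

### 5.2 *A tower of waiting times*

**PROPOSITION 5.2** *Take one group with labels $1,\dots,N$. Let $i$ and $j$ conflict when $|i-j|\ge2$. Let $\Theta_{ij}=\kappa\min\{i,j\}$ with $\kappa=\tau/N$, and let $X_0=\{1\}$ and $o=N$. Then every $\rho$-trajectory on $[0,\infty)$ ignites, and no $\rho$-trajectory ignites before time $\mathrm{tow}(N-3)$.*

*Proof* Masses of labels outside $1,\dots,N$ are read as zero in this proof. For $i<N$,

$$\Phi_{i+1}-\Phi_i\ge2(s_{i+2}-s_{i-1})+2\kappa\sum_{j>i}s_j .\tag{13}$$

Suppose that a trajectory on $[0,\infty)$ never ignites. By Lemma 5.1(d), the labels of positive mass at a point of $\Omega$ form an interval. If there were two or more, (13) would give different values of $\Phi$ to the two smallest. So there is a single label $i$, and by connectedness it is the same on all of $\Omega$. By Lemma 5.1(d), $i<N$.

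If $i>1$, then (13) gives $\Phi_{i-1}-\lambda\le-\kappa$ for large $T$, so $s_{i-1}$ decays exponentially. By (10) and (13),

$$\frac{d}{dT}\log\frac{t_{i+1}}{t_i}\ge-2s_{i-1}-\frac{h_i}{t_i}.$$

The right side is integrable. This contradicts $t_{i+1}\to0$, and so the trajectory ignites.

For the lower bound, consider a trajectory that ignites. For $i\ge2$, let $T^{(i)}$ be the first time at which $t_i=1/4$. By Lemma 5.1(b), $T^{(N)}$ precedes ignition, and $\int_0^{T^{(N)}}2s_*\,dT\le8\omega^2$.

Fix $i$ with $2\le i<N$. Put $U^2=\sum_{j>i}s_j$ and $V=\sum_{j<i}s_j$. Before $T^{(i)}$ we have $2U^2V\le4\tau$ and $U^2+V\ge15/16-4\tau$. By continuity, $U^2\le3\tau$ and $V\ge0.9$. In particular, $T^{(i)}<T^{(j)}$ for $j>i$.

In that period every $j>i$ has $\Phi_j-\lambda\le-1$. So (10) gives

$$U(T^{(i)})\le0.01\,\theta,\qquad\text{where }\theta=\exp(-T^{(i)}).$$

Now consider times between $T^{(i)}$ and $T^{(i+1)}$. For $j>i$ we have $C_i-C_j\le U^2$ and $(\Theta s)_j-(\Theta s)_i\le\tau U^2$. Hence $\Phi_j-\Phi_i\le3U^2+2s_*$. The ratio $Y=U/t_i$, which is at least $U$, therefore satisfies

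$$\dot Y\le(3Y^2+2s_*)Y+\frac{4\sqrt N\omega^2\exp(-6T)}{t_i},\qquad Y(T^{(i)})\le0.04\,\theta .$$

Since $\Phi_i-\lambda\ge-3$, we have $t_i\ge\frac14\exp(-3(T-T^{(i)}))$. So the last term has integral at most $0.01\theta$.

As long as $Y\le\theta/3$ and $T\le T^{(i)}+\theta^{-2}$, Gronwall's inequality gives

$$Y\le0.05\,\theta\exp(1/3+8\omega^2)\le0.1\,\theta .$$

Thus $t_{i+1}\le0.1$ up to time $T^{(i)}+\theta^{-2}$, and

$$T^{(i+1)}\ge\exp(2T^{(i)}).$$

Starting from $T^{(2)}\ge0$, we obtain $T^{(N)}\ge\mathrm{tow}(N-3)$. ■

### 5.3 *A corridor that computes*

**PROPOSITION 5.3** *From an instance of ORBIT one can construct a corridor in polynomial time, with the following property. For a yes-instance, every $\rho$-trajectory on $[0,\infty)$ ignites. For a no-instance, no $\rho$-trajectory ignites.*

*Proof* Take a circuit with $b$ binary gates, in topological order, that maps $(z,k)$ to $(F(z),k+1\bmod2^m)$. Add, as its last gate, a dummy gate that reads the carry (which is 1 exactly when $k=2^m-1$) and the first bit of $F(z)$; we count this gate in $b$.

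*Labels and conflicts.* Put $w=3b$. Arrange $3w$ positions on a cycle, in consecutive blocks of length $b$. Each block carries a copy of the circuit and takes its inputs from the preceding block. The two sources of a gate then lie among the $2b-1$ preceding positions.

A label is a position together with a pair of input bits for its gate, and it determines an output value. Its group is its position modulo $w$. Delete all labels of dummy gates that have carry 1, except for the label $(1,1)$ at position $2^mb$. This label is the exit $o$.

Two distinct labels conflict in each of the following cases:

- they have the same position;
- their cyclic distance exceeds $w$;
- one is at a source of the other, and the values disagree;
- one is $o$, and the other lies in the $w$ positions after $o$.

Let $X_0$ record, at positions $1,\dots,w$, the first three evaluations starting from $(0,0)$.

*Windows.* Lift the positions of a window to integers at distance less than $w$ from one of them. A difference in $(w,2w)$ would be a conflict, and a difference $w$ would repeat a group. So a window $X$ occupies $w$ consecutive positions, from a *tail* to a *head*.

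A label outside $X$ that conflicts with no label of $X$ lies just before the tail or just after the head. We call it a *backward* or a *forward* label, respectively. Any two of these labels conflict with each other. There is at most one forward label, since its sources lie in $X$. Exchanging the tail for it gives the *successor* of $X$.

Of two distinct adjacent windows, one is the successor of the other. A window containing $o$ has head $o$ and no successor. The successors of $X_0$ carry out the computation until the carry appears in evaluation number $2^m$. Hence $\mathcal X$ has exactly one window without successor, and this window contains $o$ exactly for a yes-instance.

For a no-instance, then, no window of $\mathcal X$ contains $o$. So $o$ is never heavy, and Lemma 5.1(b) excludes ignition.

*The matrix $\Theta$.* Let $\theta(X)$ be $b$ times the counter output by the last complete block of $X$, plus the number of positions of $X$ after that block. Every window contains two consecutive complete blocks. So $\theta$ increases by exactly 1 from a window to its successor, unless the successor contains $o$.

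We can write $\theta(X)=\sum_{a\in X}c(a,H)$, where $H$ is the position of the head and $|c|\le b2^m$. For $a\in X$ at position $j$,

$$c(a,H)=c(a,j)+\sum_{i=1}^{w-1}\big(c(a,j+i)-c(a,j+i-1)\big)\,[X\text{ occupies }j+i].$$

Multiply the first term by the number of labels of $X$ in some other group, which is 1. This shows that $\theta(X)=1_X^TG1_X$ for a symmetric matrix $G$ that vanishes within each group.

Let $K\ge1$ bound the absolute values of the entries of $G$. Put

$$\kappa=\frac{\tau}{20K^2},\qquad \Theta=\kappa G+\frac\tau4\,(e_oe^T+ee_o^T).$$

*Yes-instances.* Suppose that a trajectory on $[0,\infty)$ never ignites. Take a point of $\Omega$ and a window $X$ as in Lemma 5.1(d). Consider a successor step into or out of $X$, which replaces a label $a$ by a label $a'$. Let $m_1$ be the mass of the labels outside $X\cup\{a,a'\}$. We claim that

$$2(\Theta s)_{a'}-2(\Theta s)_a>-2m_1 .\tag{14}$$

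If $a'=o$, the left side is at least $0.45\tau-4\kappa K>0$.

Otherwise $o\notin X\cup\{a,a'\}$. The labels of $X$ have $C=0$ and $\Phi=\lambda$, so the group masses differ by at most $2\kappa K$. Outside the group of $a$, the $\ell_1$ distance from $s$ to $\bar M1_X$ is then at most $2m_1+2w\kappa K$. Since $2(G1_X)_{a'}-2(G1_X)_a=1$, the left side of (14) is at least

$$\kappa(\bar M-8w\kappa K^2)-8\kappa Km_1>-2m_1 .$$

This proves the claim.

If a backward label $a$ had positive mass, then $a'$ would be the head of $X$, with $C_{a'}=0$ and $C_a=m_1$. Then (14) would give $\Phi_{a'}>\Phi_a$, although both equal $\lambda$. So no backward label has positive mass.

If $X$ has a forward label $a'$, we now have $m_1=C_a=C_{a'}=0$, and (14) gives $\Phi_{a'}>\Phi_a=\lambda$. So $a'$ has zero mass.

The labels of positive mass are therefore exactly those of $X$. By connectedness, $X$ is the same on all of $\Omega$. A forward label would have $\Phi_{a'}-\lambda$ bounded below by a positive constant for large $T$, and by (10) its coordinate would grow without bound. Thus $X$ has no successor, and so it contains $o$. This contradicts Lemma 5.1(d). ■

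*Proof of Theorem 2.1* Use the corridor of Proposition 5.2 with $N=h+4$, or the corridor of Proposition 5.3. The form $P$ does not depend on $\Lambda$, so $J$, $1/\rho$ and $n$ can be chosen in turn, each polynomial in the input. Apply Proposition 4.2.

For the input $h$ and for a yes-instance, Lemma 5.1(c) excludes alternative (i). So some iterate has a zero component, and it solves (1) because the optimal value is $n-1$. For the input $h$, Proposition 5.2 also gives $\bar T\ge\mathrm{tow}(h)$. For a no-instance there is no ignition, which excludes (ii). ■

## 6. Concluding remarks

On a polytope in standard form, FW1 visits at most $2^n$ vertices, so Theorem 2.2(a) is optimal up to the constant in the exponent. A single risk constraint changes the worst case from exponential to nonelementary, even for the reduced-dimension method and for random starts. By Theorem 2.1(b), no other algorithm can predict the outcome of the local search in polynomial time unless P = PSPACE.

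These are worst-case results for exact arithmetic. Theorem 2.1 is proved for the logarithmic function only. Its instances have equal expected returns and a degenerate stationary point, and they separate $n$ assets from $n-1$. We do not claim that the tower survives rounding errors or perturbations of the data. A stopping tolerance shortens the run but loses the solution: the objective has range at most $n\log(1+1/\epsilon)$ on $S$, so any tolerance on its decrease larger than $n\log(1+1/\epsilon)/\mathrm{tow}(h)$ stops the runs of Theorem 2.1(a) with all assets still held.

An explanation of the fast behaviour reported in [5] must therefore use some property of the data. Whether the method identifies its final support in polynomial time after a small random perturbation of $Q$ remains open.
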